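# Stable correlation screening: sharp sample sizes and a transition at the Gaussian exponent

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many observations are needed to separate active from inactive predictors whose stable correlations with the response differ by a given gap. Suppose that the squared stable correlation is at least $\omega\le 1/36$ for active predictors and at most $\omega-\Delta$ for inactive ones, where $\Delta\le\omega/2$. Suppose also that all stable variances are at least $\sigma\le1/4$. For each fixed exponent $a<2$, the minimax sample size for $p\ge16$ predictors is of order $(1+\sqrt\omega/\sigma)\,\omega\Delta^{-2}\ln p$, whatever the dimensions of the response and the grouped predictors. For $a=2$ the same order holds in bounded dimension, but the best constant grows exponentially with the dimension. In unrestricted dimension the order becomes $\sigma^{-1}\omega\Delta^{-2}\ln p$. We also find the crossover as $a\uparrow2$, up to a logarithmic factor. The lower bounds apply to all procedures, and the upper bounds are attained by ranking sample stable correlations.

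**Keywords** feature screening, stable correlation, minimax lower bound, rank consistency, Gaussian kernel

**MSC(2020)** 62H20, 62C20

## 1 Introduction

Feature screening ranks a large number of predictors by a marginal utility and retains the leading ones. Fan and Lv [6] used the Pearson correlation for this purpose, and Li et al. [15] used the distance correlation. To dispense with moment conditions, Guo et al. [10] introduced the stable correlation (SC). It is a normalized Hilbert-Schmidt independence criterion (HSIC) [9] with kernel $\exp(-\|v-v'\|^a)$, $0<a\le2$. For their screening procedure, the SC-SIS, they bounded the probability of a ranking error by $O(p\exp\{-Cn\Delta^2\})$, where $\Delta$ is the gap between active and inactive predictors. This bound has the same form for every $a$. It does not show the role of the signal level, or of the stable variances by which the SC is normalized.

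The available lower bounds do not answer these questions. Kalinke and Szabó [12] and Cribeiro-Ramallo et al. [2] proved that $n^{-1/2}$ is the worst-case rate for estimating the unnormalized HSIC. That rate is common to all the kernels considered here. Albert et al. [1] and Kim et al. [14] obtained optimal HSIC tests of exact independence against smooth densities in fixed dimension. Among upper bounds, the inequalities of Giné et al. [8] and Wolfer and Alquier [18] adapt to a variance parameter, but they do not relate it to the strength of the dependence.

In this paper, we give matching upper and lower bounds for the ranking problem of [10]. The SC-SIS turns out to be optimal up to constants, at a rate that distinguishes $a<2$ from $a=2$. For $a<2$, the variance parameter of the sample stable covariance is controlled by the stable covariance itself and the two stable variances, uniformly in the dimension. For $a=2$ this control fails in high dimension, and we construct examples in which no procedure can make up the loss.

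Several ingredients have precedents. Bounding the variance of a quadratic statistic by its own signal is familiar from collision tests for discrete distributions [4]. The comparison of a kernel with its square through a subconvolutive spectral density underlies reproducing kernel Hilbert algebras [3,7]; we need a dimension-free, quantitative form of it. One of our examples uses the concentration of distances in high dimension, whose effect on kernel statistics was studied in [5,19].

Section 2 gives the variance bound and an exponential inequality. Section 3 states the limits of screening, and Section 4 describes the least favorable examples. Section 5 concludes. The proofs are collected in Appendix A.

## 2 An exponential inequality for the stable correlation

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\tau=2-a$. Let $K(v,v')=\exp(-\|v-v'\|^a)$. Let $\phi$ be the feature map into its reproducing kernel Hilbert space, so that $K(v,v')=\langle\phi(v),\phi(v')\rangle$. Tensors and operators carry the Hilbert-Schmidt norm, and $\mathrm{Cov}(A,B)=\mathrm E[(A-\mathrm EA)\otimes(B-\mathrm EB)]$. For random vectors $V$ and $W$, the quantities defined in [10] are
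$$
Scov(V,W)=\|\mathrm{Cov}(\phi(V),\phi(W))\|,\qquad Svar(V)=Scov(V,V),
$$
$$
SC^2(V,W)=\frac{Scov^2(V,W)}{Svar(V)Svar(W)}.
$$

Let $(V_i,W_i)$, $i=1,\ldots,n$, be a random sample with $n\ge4$, and put $K_{ij}=K(V_i,V_j)$ and $K'_{ij}=K(W_i,W_j)$. Write $U_2,U_3,U_4$ for the averages of $K_{ij}K'_{ij}$, $K_{ij}K'_{il}$, $K_{ij}K'_{lm}$ over distinct indices. Two estimators of $Scov^2(V,W)$ appear in [10]. The first is the U-centered statistic [17]
$$U=U_2-2U_3+U_4.$$
The second, which we call $\widetilde U$, replaces $U_4$ by the product of the averages of $K_{ij}$ and $K'_{ij}$ (see [10, (2.3)]). We let $\widehat{SC^2}$ be the plug-in ratio built from either one, and set it to zero if an estimate in the denominator is not positive.

The fluctuations of both estimators are governed by
$$
\gamma(V,W)=\{\mathrm E\langle Z_{12},Z_{34}\rangle^2\}^{1/2},\qquad Z_{ij}=\tfrac12\{\phi(V_i)-\phi(V_j)\}\otimes\{\phi(W_i)-\phi(W_j)\}.
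$$

**Proposition 2.1.** *Write $\gamma=\gamma(V,W)$ and $S=Svar(V)Svar(W)$.*

(A) *For every $a\in(0,2]$, $\gamma\le6\min\{Svar(V),Svar(W)\}$.*

(B) *If $a<2$, then in all dimensions and for every integer $M\ge1$,*
$$
\gamma\le4S+C\tau^{-2}Scov(V,W)\quad\text{and}\quad\gamma\le4S+CM\tau^{-1}\{Scov(V,W)+2^{-M/2}\}.
$$

(C) *If $a=2$ and both dimensions are at most $d$, then $\gamma\le C_0^dS+8\,Scov(V,W)$, where $C_0>1$ is an absolute constant.*

Part (A) uses only the boundedness of the kernel. Parts (B) and (C) are much stronger when the dependence is weak and the stable variances are small. To state the consequence, define
$$
R=1+\frac{\min\{1,\Lambda\sqrt\omega\}}{\sigma},\qquad \Lambda=\frac1\tau\min\Big\{\frac1\tau,\ \ln\frac{\mathrm e}{\omega\sigma}\Big\},\tag{2.1}
$$
with $\Lambda=\infty$ for $a=2$. When $a=2$ and all dimensions are at most $d$, we may take instead
$$
R=C_0^d+\sqrt\omega/\sigma.\tag{2.2}
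$$

**Theorem 2.2.** *Suppose that $Svar(V),Svar(W)\ge\sigma>0$ and $SC^2(V,W)\le\omega\le1$. Then for $0<t\le\omega$,*
$$
\Pr\big(|\widehat{SC^2}(V,W)-SC^2(V,W)|\ge t\big)\le C\exp\Big\{-\frac{cnt^2}{\omega R}\Big\}.
$$

## 3 The limits of feature screening

Let $Y$ be a response and let $X_1,\ldots,X_p$ be possibly grouped predictors. Each of these vectors has dimension at most $d$, where $d=\infty$ means that all finite dimensions are allowed. Put $\omega_k=SC^2(X_k,Y)$ and $\hat\omega_k=\widehat{SC^2}(X_k,Y)$. From now on we assume that
$$
p\ge16,\qquad0<\sigma\le1/4,\qquad0<\omega\le1/36,\qquad0<\Delta\le\omega/2.\tag{3.1}
$$
Let $\mathcal P$ be the class of joint laws that satisfy the following conditions.

(C1) The stable variances of $Y,X_1,\ldots,X_p$ are at least $\sigma$.

(C2) There is an active set $\mathcal A$, with complement $\mathcal I$, such that $Y$ is independent of $X_{\mathcal I}$ given $X_{\mathcal A}$. Moreover, $\omega_k\ge\omega$ on $\mathcal A$ and $\omega_k\le\omega-\Delta$ on $\mathcal I$.

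**Theorem 3.1.** *For every law in $\mathcal P$, with $R$ as in Theorem 2.2,*
$$
\Pr\Big(\min_{k\in\mathcal A}\hat\omega_k>\omega-\frac\Delta2>\max_{k\in\mathcal I}\hat\omega_k\Big)\ge1-Cp\exp\Big\{-\frac{cn\Delta^2}{\omega R}\Big\}.
$$

The next theorem gives the converse. It covers procedures that use all predictors jointly, and it lets them keep $\sqrt p$ predictors in order to find a single active one.

**Theorem 3.2.** *Assume (3.1), and let $R_0$ be one of the following:*

(A) *$R_0=1+\sqrt\omega/\sigma$, for any $a$ and $d$;*

(B) *$R_0=1+\sigma^{-1}\min\{1,\sqrt\omega/\tau\}$, for any $a$ and $d=\infty$, the minimum being $1$ when $a=2$;*

(C) *$R_0=\min\{\mathrm e^{cd},\sigma^{-c}\}$, for $a=2$, $d<\infty$ and $\sigma\le\sqrt\omega$.*

*There are laws $P_1,\ldots,P_p\in\mathcal P$, with $\mathcal A=\{j\}$ under $P_j$, that have the following property. If $n\le cR_0\,\omega\Delta^{-2}\ln p$, then every selection rule $\hat{\mathcal A}$ with $|\hat{\mathcal A}|\le\sqrt p$ satisfies*
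$$
\frac1p\sum_{j=1}^pP_j^n(j\in\hat{\mathcal A})\le p^{-1/8}.\tag{3.2}
$$

Let $n^*$ be the least sample size at which some rule recovers $\mathcal A$ with probability at least $3/4$ under every law in $\mathcal P$. Define $R^*$ by
$$n^*=R^*\,\frac{\omega\ln p}{\Delta^2}.$$

**Theorem 3.3.** *Under (3.1), the following statements hold. Each upper bound is attained by the SC-SIS with threshold $\omega-\Delta/2$.*

(A) *If $a<2$ and $1\le d\le\infty$, then*
$$c(1+\sqrt\omega/\sigma)\le R^*\le C(1+\tau^{-2}\sqrt\omega/\sigma).$$

(B) *If $a=2$ and $d=\infty$, then $c/\sigma\le R^*\le C/\sigma$.*

(C) *If $a=2$ and $d<\infty$, then*
$$c(1+\sqrt\omega/\sigma)\le R^*\le C(C_0^d+\sqrt\omega/\sigma).$$
*If also $\sigma\le\min\{\sqrt\omega,\mathrm e^{-d}\}$, then $R^*\ge c\,\mathrm e^{cd}$.*

(D) *If $a<2$ and $d=\infty$, then $cR_0\le R^*\le CR_0\ln\{\mathrm e/(\omega\sigma)\}$, with $R_0$ as in Theorem 3.2(B).*

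For example, take $\sigma=\sqrt\omega$. Then $R^*$ stays bounded for each fixed $a<2$. For $a=2$ it is exponential in $d$ when $d\le\ln(1/\sigma)$, and it is of order $1/\sigma$ when $d=\infty$.

As a second example, let $\omega=2\Delta\asymp n^{-\kappa}$ and $\sigma\asymp n^{-\beta}$, with $\kappa,\beta\ge0$ and $\kappa+\beta<1$. The largest admissible order of $\ln p$ is as follows.

| Setting | Largest order of $\ln p$ |
|---|---|
| Fixed $a<2$, any dimension | $n^{1-\max\{\kappa,\ \kappa/2+\beta\}}$ |
| $a=2$, fixed dimension | $n^{1-\max\{\kappa,\ \kappa/2+\beta\}}$ |
| $a=2$, unrestricted dimension | $n^{1-\kappa-\beta}$ |

For $\beta=0$, the range $\ln p=o(n^{1-2\kappa})$ of [10] therefore extends to $\ln p=o(n^{1-\kappa})$, and this order cannot be improved. Letting $\sigma\to0$ also shows that the constants in [10, Theorem 3.3] cannot be uniform over the marginal laws, whichever procedure is used.

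## 4 Least favorable examples

### 4.1 A common design

Take three laws $\mu,\nu,\nu'$ on the same Euclidean space, and numbers $\varepsilon,b,x,q\in[0,1]$. Write $X_0=Y$. Draw a latent state $J\in\{0,1,2,3\}$ with respective probabilities
$$1-b,\qquad bx(1-\varepsilon),\qquad bx\varepsilon,\qquad b(1-x).$$

- If $J=0$, $1$ or $2$, draw $X_0,\ldots,X_p$ independently from $\mu$, $\nu$ or $\nu'$, respectively.
- If $J=3$, draw Bernoulli$(\varepsilon)$ labels $L_0,\ldots,L_p$. Given the labels, draw the $X_k$ independently, from $\nu$ if $L_k=0$ and from $\nu'$ if $L_k=1$.

Under $P_0$ the labels are independent. Under $P_j$ they are drawn in the same way, and then $L_j$ is overwritten by $L_0$ with probability $q$. Thus only observations with $J=3$ carry information about $j$.

For a finite signed measure $\pi$, write $m(\pi)=\int\phi\,d\pi$. Set
$$
\mu'=(1-\varepsilon)\nu+\varepsilon\nu',\qquad D=m(\mu'-\mu),\qquad D'=m(\nu'-\nu),\qquad\lambda=\varepsilon(1-\varepsilon)\|D'\|^2.
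$$

**Proposition 4.1.** *Assume (3.1), and suppose that for some $s>\sigma$,*
$$
\max\{Svar(\mu),Svar(\nu),Svar(\nu')\}\le s\le\lambda,\qquad\|D\|^2\le\lambda\sqrt\omega/4.\tag{4.1}
$$
*Then one can choose $b,x,q$ and a rounding of the variables so that $P_j\in\mathcal P$ with $\mathcal A=\{j\}$ for $j=1,\ldots,p$, and (3.2) holds whenever*
$$n\le\frac{\lambda}{200s}\cdot\frac{\omega\ln p}{\Delta^2}.$$

We therefore look for two laws $\mu$ and $\mu'$ with nearly equal embeddings, of which $\mu'$ has a much larger stable variance.

### 4.2 Scalar models

Let $\delta_v$ be the point mass at $v$, and take $\nu=\delta_0$ and $\nu'=\delta_1$ on the line.

**Model 1.a.** $\varepsilon=1/2$ and $\mu=\mu'$.

**Model 1.b.** $\varepsilon=\sqrt\omega/5$ and $\mu=\delta_0$.

### 4.3 A high-dimensional model

Write $G_v=N(0,vI_d/d)$, so that $G_0=\delta_0$. Here $d$ is a sufficiently large finite dimension.

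**Model 2.** $\nu=G_1$, $\nu'=\delta_0$ and $\mu=G_{-\ln y_\varepsilon}$, where $y_\varepsilon=(1-\varepsilon)\mathrm e^{-1}+\varepsilon$. We take $\varepsilon=c_1\min\{1,\sqrt\omega/\tau\}$ for a small absolute constant $c_1\le1/2$.

For $a=2$, the embeddings of all the $G_v$ become collinear as $d\to\infty$. The kernel then cannot distinguish the single shell $\mu$ from the mixture $\mu'$ of a shell and its center. For $a<2$, the limit of $\|D\|^2$ is at most $C\varepsilon^2\tau$, which produces the crossover.

### 4.4 A model in a given dimension

Let $a=2$ and $\ell=\lfloor\min\{c_2d,\ln(1/\sigma)/21\}\rfloor$, for a small absolute constant $c_2\le1/256$. For $\ell\ge4$, define
$$
Q(z)=\sum_{i=0}^{\ell-1}\binom{2\ell-1}{i}z^i(1-z)^{2\ell-1-i}=1-\sum_{i=\ell}^{2\ell-1}q_iz^i,
$$
$$
\pi_\pm=\sum_{i=\ell}^{2\ell-1}\max\{\pm q_i,0\}\,\mathrm e^{8i}G_{8i}.
$$
The signed mixture $\pi_+-\pi_-$ has almost the same embedding as $\delta_0$, although its components are diffuse. Write $|\pi_\pm|$ for the total masses.

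**Model 3.** $\varepsilon=\sigma\mathrm e^\ell$, $\nu'=\delta_0$ and, for sufficiently large $v$,
$$
\mu=\varepsilon\pi_++(1-\varepsilon|\pi_+|)G_v,\qquad(1-\varepsilon)\nu=\varepsilon\pi_-+(1-\varepsilon-\varepsilon|\pi_-|)G_v.
$$

## 5 Conclusion

Under (3.1), (C1) and (C2), no procedure improves on the worst-case sample size of the SC-SIS by more than a constant factor in three settings: fixed $a<2$ in any dimension, $a=2$ in fixed dimension, and $a=2$ in unrestricted dimension. In the last setting a given gap is more expensive to resolve, by a factor of order $\min\{\sigma^{-1},\omega^{-1/2}\}$.

The class $\mathcal P$ depends on $a$. Our results therefore compare what a given SC gap guarantees, and they do not say that one exponent is more powerful for every distribution. The lower bounds do not cover the case in which all inactive predictors are marginally independent of the response. We also leave open whether the logarithm in Theorem 3.3(D) is needed.

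## References

1 Albert M, Laurent B, Marrel A, et al. Adaptive test of independence based on HSIC measures. Ann Statist, 2022, 50: 858–879

2 Cribeiro-Ramallo J, Kalinke F, Szabó Z. Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235, 2026

3 Das S, Giannakis D. On harmonic Hilbert spaces on compact abelian groups. arXiv:1912.11664, 2019

4 Diakonikolas I, Gouleakis T, Peebles J, et al. Collision-based testers are optimal for uniformity and closeness. arXiv:1611.03579, 2016

5 El Karoui N. On information plus noise kernel random matrices. Ann Statist, 2010, 38: 3191–3216

6 Fan J Q, Lv J C. Sure independence screening for ultrahigh dimensional feature space. J R Stat Soc Ser B Stat Methodol, 2008, 70: 849–911

7 Giannakis D, Montgomery M. An algebra structure for reproducing kernel Hilbert spaces. arXiv:2401.01295, 2024

8 Giné E, Latała R, Zinn J. Exponential and moment inequalities for U-statistics. In: High Dimensional Probability II. Boston: Birkhäuser, 2000, 13–38

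9 Gretton A, Bousquet O, Smola A, et al. Measuring statistical dependence with Hilbert-Schmidt norms. In: Algorithmic Learning Theory. Berlin: Springer, 2005, 63–77

10 Guo X, Li R Z, Liu W J, et al. Stable correlation and robust feature screening. Sci China Math, 2022, 65: 153–168

11 Hoeffding W. Probability inequalities for sums of bounded random variables. J Amer Statist Assoc, 1963, 58: 13–30

12 Kalinke F, Szabó Z. The minimax rate of HSIC estimation for translation-invariant kernels. arXiv:2403.07735, 2024

13 Kanter M. Stable densities under change of scale and total variation inequalities. Ann Probab, 1975, 3: 697–707

14 Kim I, Balakrishnan S, Wasserman L. Minimax optimality of permutation tests. Ann Statist, 2022, 50: 225–251

15 Li R Z, Zhong W, Zhu L P. Feature screening via distance correlation learning. J Amer Statist Assoc, 2012, 107: 1129–1139

16 Pinelis I. Optimum bounds for the distributions of martingales in Banach spaces. Ann Probab, 1994, 22: 1679–1706

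17 Székely G J, Rizzo M L. Partial distance correlation with methods for dissimilarities. Ann Statist, 2014, 42: 2382–2412

18 Wolfer G, Alquier P. Variance-aware estimation of kernel mean embedding. arXiv:2210.06672, 2022

19 Zhu C B, Zhang X Y, Yao S, et al. Distance-based and RKHS-based dependence metrics in high dimension. Ann Statist, 2020, 48: 3366–3394

## Appendix A

Put $\alpha=a/2$. Let $T$ and $T'$ be independent positive variables with Laplace transform $\exp(-s^\alpha)$; for $a=2$ they equal $1$. Then
$$
K(v,v')=\mathrm E\,\mathrm e^{-T\|v-v'\|^2},\qquad K(v,v')^2=\mathrm E\,\mathrm e^{-(T+T')\|v-v'\|^2}.\tag{A.1}
$$
We repeatedly use the fact that $0\preceq A\preceq B$ implies $\|A\|\le\|B\|$.

**Lemma A.1.** *Let $a<2$. Let $f$ be holomorphic with $|f|\le4$ on $\{\operatorname{Re}z>0\}$, and nonnegative on $(0,\infty)$. Then for every integer $M\ge1$,*
$$
\mathrm Ef(T+T')\le128\tau^{-2}\,\mathrm Ef(T),\qquad\mathrm Ef(T+T')\le CM\tau^{-1}\{\mathrm Ef(T)+2^{-M}\}.
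$$

*Proof.* Let $w$ be the density of $T$, and let $c_\alpha=\alpha/\Gamma(1-\alpha)\ge\alpha(1-\alpha)$. We have
$$
tw(t)=c_\alpha\int_0^t(t-x)^{-\alpha}w(x)\,dx,\tag{A.2}
$$
because both sides have Laplace transform $\alpha s^{\alpha-1}\mathrm e^{-s^\alpha}$. In particular,
$$
w(t)\ge c_\alpha t^{-1-\alpha}\Pr(T\le t).\tag{A.3}
$$

By Kanter's representation [13], $T$ has the law of $\Theta\,\mathcal E^{-(1-\alpha)/\alpha}$, where $\mathcal E$ is standard exponential and $\Theta>0$ is independent of $\mathcal E$. The density of $\ln\mathcal E$ is at most $1$. So the density of $\ln T$ is at most $1/(1-\alpha)$, that is, $xw(x)\le1/(1-\alpha)$. Split (A.2) at $t/2$ and use this bound on the upper half. We obtain
$$
tw(t)\le c_\alpha(t/2)^{-\alpha}\{1+(1-\alpha)^{-2}\}\le4c_\alpha(1-\alpha)^{-2}t^{-\alpha}.
$$
Together with (A.3), this gives
$$
(w*w)(t)=2\int_0^{t/2}w(t-x)w(x)\,dx\le\frac{32c_\alpha t^{-1-\alpha}\Pr(T\le t)}{(1-\alpha)^2}\le\frac{128}{\tau^2}w(t).
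$$
This proves the first inequality, and also the second when $a<1$.

Now let $a\ge1$, so that $c_\alpha\ge\tau/4$. Let $P$ be a polynomial of degree less than $M$. Then $P(\cos\theta)\sin\theta$ has at most $2M+1$ nonzero Fourier coefficients, each of modulus at most $\pi^{-1}\int_{-1}^1|P|$. Evaluating at $\theta=\pi/2$ gives $|P(0)|\le M\int_{-1}^1|P|$.

Take for $P$ the Taylor polynomial of degree $M-1$ of $x\mapsto f(t+tx/2)$. By Cauchy's estimates, its error on $[-1,1]$ is at most $8\cdot2^{-M}$. Hence
$$
f(t)\le CM\int_{t/2}^{3t/2}f(s)\frac{ds}s+CM2^{-M},
$$
and therefore
$$
\mathrm Ef(T+T')\le CM\int_0^\infty f(s)\Pr(2s/3\le T+T'\le2s)\frac{ds}s+CM2^{-M}.
$$

Markov's inequality for $1-\mathrm e^{-T/x}$ gives $\Pr(T\ge x)\le2x^{-\alpha}$. Since $T+T'$ has the law of $2^{1/\alpha}T$, the probability in the integral is at most $\min\{Cs^{-\alpha},\Pr(T\le s)\}$. Either $s^{-\alpha}\ge1/4$ or $\Pr(T\le s)\ge1/2$. So this minimum is at most $Cs^{-\alpha}\Pr(T\le s)$, which is at most $C\tau^{-1}sw(s)$ by (A.3). The second inequality follows. $\square$

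**Proof of Proposition 2.1.** We have $\gamma=\|\mathrm EZ_{12}\otimes Z_{12}\|$. Let $\Phi(v)$ and $\Psi(w)$ be the feature maps $\phi(v)$ and $\phi(w)$, each shifted by an arbitrary fixed vector. Such shifts leave $Z_{12}$ unchanged. Expanding $Z_{12}$ into four terms and applying the Cauchy-Schwarz inequality gives
$$\mathrm EZ_{12}\otimes Z_{12}\preceq2\Sigma+2\Sigma'.$$
Here $\Sigma$ and $\Sigma'$ are the second moment operators of $\Phi(V)\otimes\Psi(W)$ under the joint law and under the product of the marginals. Moreover,
$$
\|\Sigma\|^2=\mathrm E\big[\langle\Phi(V_1),\Phi(V_2)\rangle^2\langle\Psi(W_1),\Psi(W_2)\rangle^2\big],
$$
and the same formula under the product law gives $\|\Sigma'\|^2$.

(A) Center both maps at their means. Then $\|\Psi(w)\|^2\le2$, so $\|\Sigma\|\le2Svar(V)$. Also $\|\Sigma'\|=S\le Svar(V)$. The claim follows by symmetry.

For the other two parts, suppose that bounded Hilbert space valued maps $A$ and $B$ satisfy, at all points,
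$$
\langle\Phi(v),\Phi(v')\rangle^2\le\langle A(v),A(v')\rangle,\qquad\langle\Psi(w),\Psi(w')\rangle^2\le\langle B(w),B(w')\rangle.\tag{A.4}
$$
Then $\|\Sigma\|\le\|\mathrm E[A(V)\otimes B(W)]\|$ and $\|\Sigma'\|\le\|\mathrm EA(V)\|\,\|\mathrm EB(W)\|$. Thus
$$
\gamma\le4\|\mathrm EA(V)\|\,\|\mathrm EB(W)\|+2\|\mathrm{Cov}(A(V),B(W))\|.\tag{A.5}
$$

(B) Center at the means, and take $A=\Phi\otimes\Phi$ and $B=\Psi\otimes\Psi$. The first term in (A.5) is $4S$. Each of $A$ and $B$ is the sum of $\phi\otimes\phi$, a constant, and the image of $\phi$ under a linear map of operator norm at most $2$. So the covariance in (A.5) has norm at most $h_{22}+2h_{21}+2h_{12}+4h_{11}$, where
$$h_{ij}=\|\mathrm{Cov}(\phi(V)^{\otimes i},\phi(W)^{\otimes j})\|,\qquad h_{11}=Scov(V,W).$$
Define
$$
F(z,\zeta)=\mathrm E\Big[\mathrm e^{-z\|V_1-V_2\|^2}\Big(\mathrm e^{-\zeta\|W_1-W_2\|^2}-2\mathrm e^{-\zeta\|W_1-W_3\|^2}+\mathrm e^{-\zeta\|W_3-W_4\|^2}\Big)\Big].
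$$
On the product of the right half-planes, $F$ is holomorphic and bounded by $4$. For $z,\zeta>0$ it is the squared norm of a cross-covariance of Gaussian feature maps, so it is nonnegative.

By (A.1), $h_{ij}^2$ is the expectation of $F$ at two independent arguments, distributed as sums of $i$ and $j$ independent copies of $T$. Applying Lemma A.1 in each argument where it is needed yields
$$h_{ij}\le C\tau^{-2}h_{11},\qquad h_{ij}^2\le CM^2\tau^{-2}(h_{11}^2+2^{-M}).$$
Both bounds in (B) follow.

(C) We construct a shift and a map $A$ that satisfy (A.4) and $\|\mathrm EA(V)\|\le C^dSvar(V)$. The map $A$ will be affine in $\phi$, with a linear part of operator norm at most $2$. The same construction for $W$, inserted in (A.5), then proves (C). We may take $d$ to be the dimension of $V$. Put $\theta=\mathrm EK_{12}=\|\mathrm E\phi(V)\|^2$.

Suppose first that $\theta\le2^{-d/2}/4$. Take $\Phi=A=\phi$, for which (A.4) holds because $K^2\le K$. The spectral laws of $K^2$ and $K$ are $N(0,4I_d)$ and $N(0,2I_d)$, and their density ratio is at least $2^{-d/2}$. Hence $\mathrm EK_{12}^2\ge2^{-d/2}\theta$. By the triangle inequality,
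$$
Svar(V)\ge(\mathrm EK_{12}^2)^{1/2}-\theta\ge\tfrac12\,2^{-d/4}\sqrt\theta=\tfrac12\,2^{-d/4}\|\mathrm EA(V)\|.
$$

Suppose next that $\theta>2^{-d/2}/4$. The function $v\mapsto\mathrm EK(V,v)$ is smooth and positive, and it vanishes at infinity. Translate $V$ so that its maximum is at $0$. Put $u(v)=\mathrm e^{-\|v\|^2}$ and $\bar u=\mathrm Eu(V)\ge\theta$. The first-order condition gives $\mathrm E[Vu(V)]=0$.

The expansion of $K(v,v')=u(v)u(v')\mathrm e^{2\langle v,v'\rangle}$ shows that $u$ and the $d$ coordinates of $\sqrt2\,vu(v)$ are orthonormal in the kernel space. Their variances therefore sum to at most $\sqrt{d+1}\,Svar(V)$. Since $\|v\|^2\ge1-u(v)$,
$$
\sqrt{d+1}\,Svar(V)\ge\mathrm E\big[(u-\bar u)^2+2u^2(1-u)\big]\ge\bar u^2(1-\bar u)/4.
$$
For the last step, the cases $u\ge\bar u/2$ and $u<\bar u/2$ both show that the integrand is at least $\bar u^2(1-u)/4$.

Now take $\Phi(v)=\phi(v)-\phi(0)$ and the scalar map $A(v)=\|\Phi(v)\|^2=2-2u(v)$. Then (A.4) is the Cauchy-Schwarz inequality, and $\mathrm EA(V)=2(1-\bar u)\le C^dSvar(V)$. $\square$

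The next lemma is a moment bound of the type proved in [8]. We derive it from the following special case of [16, Theorem 4.1]. Let $\bar\xi$ be the average of $N$ independent copies $\xi_i$ of a centered vector $\xi$ in a separable Hilbert space, and let $\|\cdot\|_r$ denote the $L^r$ norm. Then for $r\ge2$,
$$
\|\bar\xi\|_r\le C\Big\{\sqrt{r/N}\,\|\xi\|_2+(r/N)\big\|\max_{i\le N}\|\xi_i\|\big\|_r\Big\}.\tag{A.6}
$$
The last norm is at most $\min\{\|\xi\|_\infty,N^{1/r}\|\xi\|_r\}$.

**Lemma A.2.** *Let $H=Scov^2(V,W)$, $r\ge2$ and $\eta=\sqrt{r\gamma/n}+r/n$. Then $\|U-H\|_r$ and $\|\widetilde U-H\|_r$ are at most $C(\sqrt H\,\eta+\eta^2)$.*

*Proof.* Let $N=\lfloor n/4\rfloor$ and $x=r/N$. Form $2N$ disjoint pairs of observations. Let $\bar Z$ and $\bar Z'$ be the averages of $Z_{ij}$ over the first $N$ and the last $N$ pairs. Expanding $\langle Z_{12},Z_{34}\rangle$ shows that $U$ is the average of $\langle\bar Z,\bar Z'\rangle$ over all permutations of the sample. As in [11], convexity reduces the claim for $U$ to the claim for this inner product.

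Put $\Omega=\mathrm EZ_{12}$, $\xi=Z_{12}-\Omega$ and $\Xi=\mathrm E\xi\otimes\xi$. Then $\|\Omega\|^2=H$, $\|Z_{12}\|\le1$, $\|\xi\|\le2$ and $\|\Xi\|\le\gamma$. We have
$$
\langle\bar Z,\bar Z'\rangle-H=\langle\Omega,\bar\xi\rangle+\langle\Omega,\bar\xi'\rangle+\langle\bar\xi,\bar\xi'\rangle.
$$
By (A.6), each linear term has $L^r$ norm at most $C\sqrt H\,\eta$.

For the last term, apply (A.6) given $\bar\xi'$, and then apply it to $\langle\xi,\bar\xi'\rangle$ given $\xi$. This gives
$$
\|\langle\bar\xi,\bar\xi'\rangle\|_r\le C\big\{x^{1/2}\|\Xi^{1/2}\bar\xi'\|_r+x^{3/2}N^{1/r}\|\Xi^{1/2}\xi\|_r+x^2N^{2/r}\|\langle\xi,\xi'\rangle\|_r\big\}.
$$
The variables $\|\Xi^{1/2}\xi\|$ and $|\langle\xi,\xi'\rangle|$ have second moments at most $\gamma^2$, and they are bounded by $2\sqrt\gamma$ and $4$. Their $L^r$ norms are thus at most $2\gamma^{1/2+1/r}$ and $4\gamma^{2/r}$. Also, (A.6) gives $\|\Xi^{1/2}\bar\xi'\|_r\le C(\sqrt x\,\gamma+x\sqrt\gamma)$. Finally,
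$$x(N\gamma)^{1/r}=x(r\gamma/x)^{1/r}\le2\max\{x,\sqrt{x\gamma}\}\le C\eta.$$
All three terms are therefore at most $C\eta^2$.

For $\widetilde U$, counting coincidences among the indices gives
$$
\widetilde U-U=\frac{2U}{n(n-1)}+\frac4n(U_3-U_4).
$$
Here $U_3-U_4$ is the permutation average of $\langle\bar Z,\phi(V_{n-1})\otimes\phi(W_n)\rangle$, with $\bar Z$ built from the first $2N$ observations. By (A.6), applied conditionally, its $L^r$ norm is at most $\sqrt H+C\eta$. Since $|U|\le1$ and $1/n\le\eta$, the claim follows. $\square$

**Proof of Theorem 2.2.** We have $\sqrt S\ge\sigma$, so $\sqrt H\le\sqrt{\omega S}\le S\sqrt\omega/\sigma$. Proposition 2.1 with $M=\lceil\log_2\{2/(\omega\sigma^2)\}\rceil$ then gives $\gamma\le CRS$, for either choice of $R$. Both choices also satisfy $R\ge\sqrt\omega/(4\sigma)$.

Set $r=c_3^2nt^2/(\omega R)$, where $c_3<1$ is a small constant. The assertion is trivial if $r<2$, so assume $r\ge2$. Note that
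$$
r/n\le4c_3^2\,\sigma t^2\omega^{-3/2}.\tag{A.7}
$$
Since $t\le\omega$, it follows that $\eta\le Cc_3t\sqrt{S/\omega}$. By Lemma A.2 and Markov's inequality, the estimate of $H$ has error at most $Cc_3tS$, except with probability $\mathrm e^{-r}$.

Next consider the pair $(V,V)$, and write $s=Svar(V)$. For this pair, $H=s^2$ and $\gamma\le6s$. By (A.7), $r/(ns)\le4c_3^2t^2/\omega^2$, so $\eta\le Cc_3st/\omega$. Hence the estimate of $Svar^2(V)$ has relative error at most $Cc_3t/\omega$, except with probability $\mathrm e^{-r}$. The same holds for $W$.

Outside these three events, $|\widehat{SC^2}-SC^2|\le Cc_3t$, which is less than $t$ for small $c_3$. $\square$

**Proof of Theorem 3.1.** For $k\in\mathcal I$, apply Theorem 2.2 with $t=\Delta/2$. For $k\in\mathcal A$, apply it with $\omega_k$ in place of $\omega$ and $t=\omega_k\Delta/(2\omega)$. Then $\omega_k-t\ge\omega-\Delta/2$. Since $R(\omega)/\omega$ is nonincreasing,
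$$\frac{t^2}{\omega_kR(\omega_k)}\ge\frac{\Delta^2}{4\omega R(\omega)}.$$
A union bound over $k$ finishes the proof. $\square$

**Proof of Proposition 4.1.** Put $b=s/\lambda$, $\rho=\sqrt\omega\le1/6$ and $h=\Delta/\rho\le\rho/2$.

*Stable variances.* Every $X_k$ has the law $(1-b)\mu+b\mu'$. Its covariance operator is a convex combination of those of $\mu,\nu,\nu'$, plus
$$b(1-b)D\otimes D+b\varepsilon(1-\varepsilon)D'\otimes D'.$$
All these operators are positive, and the last has norm $b\lambda=s$. By (4.1), the common stable variance $s_0$ satisfies $s\le s_0\le3s$.

*Stable correlations.* Regard all labels as $0$ when $J=1$ and as $1$ when $J=2$. Given $J\ne0$, the correlation of $L_k$ and $L_0$ under $P_j$ is $y=x$ for $k\notin\{0,j\}$, and $y=x+(1-x)q$ for $k=j$. By the law of total covariance, $SC(X_k,Y)=g(y)$, where
$$
g(y)=s_0^{-1}\big\|b(1-b)D\otimes D+y\,b\varepsilon(1-\varepsilon)D'\otimes D'\big\|.
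$$
The function $g$ is convex, with $g(0)\le\rho/4$ and $g(y)\ge y/3$. So we can choose $x\in(0,1/2]$ with $g(x)=\rho-2h/3\ge2\rho/3$. Then
$$g(x)^2=\omega-\frac{4\Delta}3+\frac{4\Delta^2}{9\omega}<\omega-\Delta.$$
Set $q=5h/(1-x)\le5/6$. By convexity,
$$
\frac{g(x+5h)-g(x)}{5h}\ge\frac{g(x)-g(0)}x\ge\frac58\cdot\frac{g(x)}x\ge\frac5{24}.
$$
Thus $SC(X_j,Y)=g(x+5h)>\rho$.

*The active set.* Replace the first coordinate $t$ of each predictor by $\zeta\{4\lfloor t/(4\zeta)\rfloor+J\}$. This moves each predictor by at most $4\zeta$. The kernel is uniformly continuous, so the strict inequalities $s_0>\sigma$, $\omega_j>\omega$ and $\omega_k<\omega-\Delta$ persist for small $\zeta>0$.

Each predictor now determines $J$. Given $J$, the pair $(X_j,Y)$ is independent of the other predictors. Hence $Y$ is independent of them given $X_j$, and $P_j\in\mathcal P$ with $\mathcal A=\{j\}$. The predictor $X_j$ is not redundant: if it were independent of $Y$ given $J$, all the $\omega_k$ would be equal.

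*The information bound.* Under all of $P_0,\ldots,P_p$, the observations are generated from $J$ and the labels by the same mechanism. Two binary variables with correlation $q$ have $\chi^2$ divergence $q^2$ from the product of their marginals. Therefore
$$\chi^2(P_j\|P_0)\le b(1-x)q^2\le50bh^2.$$
For the stated $n$, this gives $\{1+\chi^2(P_j\|P_0)\}^n\le p^{1/4}$. By the Cauchy-Schwarz and Jensen inequalities,
$$
\frac1p\sum_jP_j^n(j\in\hat{\mathcal A})\le p^{1/8}\Big\{\frac1p\sum_jP_0^n(j\in\hat{\mathcal A})\Big\}^{1/2}\le p^{1/8}p^{-1/4}.\qquad\square
$$

**Proof of Theorem 3.2.** By Proposition 4.1, it is enough to verify (4.1) with $\lambda/s\ge cR_0$.

(A) In Model 1.a, $D=0$ and $Svar(\mu)=\lambda=(1-\mathrm e^{-1})/2>1/4$. So (4.1) holds with $s=\lambda$. This settles every case, in all three parts, in which $R_0$ is bounded by an absolute constant.

In Model 1.b, the three stable variances vanish, $\lambda\ge\varepsilon$, and $\|D\|^2/\lambda=\varepsilon/(1-\varepsilon)\le\sqrt\omega/4$. If $\sqrt\omega\ge10\sigma$, take $s=2\sigma$, which gives $\lambda/s\ge\sqrt\omega/(10\sigma)$. Otherwise $R_0$ is bounded.

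(B) Consider Model 2 as $d\to\infty$. The squared distance between independent draws from $G_v$ and $G_{v'}$ tends to $v+v'$ in probability. By (A.1),
$$\langle m(G_v),m(G_{v'})\rangle\to\mathrm E[\mathrm e^{-vT}\mathrm e^{-v'T}].$$
The squared stable variance is the second moment of the doubly centered kernel, so it is at most $\mathrm{Var}(K_{12})$. Thus $Svar(G_v)\to0$. Furthermore,
$$
\lambda\to\varepsilon(1-\varepsilon)\mathrm E(1-\mathrm e^{-T})^2\ge\tfrac12\varepsilon(1-\mathrm e^{-1})^2>\varepsilon/6,\qquad\|D\|^2\to\mathrm Ef(T)^2,
$$
where
$$
f(t)=(1-\varepsilon)\mathrm e^{-t}+\varepsilon-y_\varepsilon^t=\varepsilon(1-\mathrm e^{-t})-\int_{1/\mathrm e}^{y_\varepsilon}ty^{t-1}\,dy.
$$
The interval of integration has length at most $\varepsilon$ and lies in $[1/\mathrm e,0.7]$. So $|f|$ and $|f'|$ are at most $C\varepsilon$ on $[0,\infty)$. Since $f(1)=0$,
$$|f(t)|\le C\varepsilon\min\{1,|t-1|\}\le C\varepsilon|\mathrm e^{-t}-\mathrm e^{-1}|.$$
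For small $c_1$ it follows that
$$
\mathrm Ef(T)^2\le C\varepsilon^2(\mathrm e^{-2^\alpha}-\mathrm e^{-2})\le C\varepsilon^2\tau<\varepsilon\sqrt\omega/24.
$$
If $\varepsilon\ge12\sigma$, then (4.1) holds for large $d$ with $s=2\sigma$, and $\lambda/s\ge\varepsilon/(12\sigma)$. Otherwise $R_0$ is bounded.

(C) It suffices to obtain $\lambda/s\ge c\,\mathrm e^\ell$, and we may assume $\ell\ge4$. Consider Model 3. The binomial theorem gives
$$1-Q(z)=\sum_{i\ge\ell}\binom{2\ell-1}iz^i(1-z)^{2\ell-1-i},$$
so $\sum|q_i|\le9^\ell$ and $|\pi_\pm|\le\mathrm e^{19\ell}$. Since $\varepsilon\le\mathrm e^{-20\ell}$, both $\mu$ and $\nu$ are probability measures.

We first bound the stable variances. Write $m_2(\pi)=\int\phi\otimes\phi\,d\pi$. For a probability measure, $Svar(\pi)\le\|m_2(\pi)\|$. A Gaussian integral gives
$$\|m(G_v)\|=(1+4v/d)^{-d/4},\qquad\|m_2(G_v)\|=(1+8v/d)^{-d/4},$$
and both tend to zero as $v\to\infty$. For $i<2\ell$ we have $64i/d\le1/2$, so $\|m_2(G_{8i})\|\le\mathrm e^{-12i}$. Hence $\|m_2(\pi_\pm)\|\le9^\ell\mathrm e^{-4\ell}\le\mathrm e^{-\ell}$. For large $v$, both $\|m_2(\mu)\|$ and $\|m_2(\nu)\|$ are therefore at most $s:=3\sigma$.

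Next, $\int K(0,\cdot)\,d\nu\le\|m_2(\nu)\|^{1/2}\le1/2$, because $\sigma\le\mathrm e^{-84}$. So $\|D'\|\ge\langle D',\phi(0)\rangle\ge1/2$, and
$$\lambda\ge\varepsilon/8=\sigma\mathrm e^\ell/8\ge s.$$

It remains to bound $D$. Let $\xi\sim N(0,2I_d)$, which is the spectral law of $K$. Put $t=\|\xi\|^2/(2d)\sim\chi_d^2/d$ and $z=\mathrm e^{8(1-t)}$. The characteristic function of $G_{8i}$ at $\xi$ is $\mathrm e^{-8i}z^i$. So the Fourier transform of $\delta_0-\pi_++\pi_-$ at $\xi$ is $Q(z)$, and
$$\|D\|^2\to\varepsilon^2\,\mathrm EQ(z)^2\quad\text{as }v\to\infty.$$
Each term of $Q$ contains the factor $(1-z)^\ell$, and $0<z\le\mathrm e^8$. Thus $|Q(z)|\le C^\ell|t-1|^\ell$. Bernstein's inequality for $\chi_d^2$ gives $\mathrm E|t-1|^{2\ell}\le(C\ell/d)^\ell$ for $\ell\le d$. For small $c_2$ we get $\mathrm EQ(z)^2\le\mathrm e^{-2\ell}$. Since $\sigma\le\sqrt\omega$,
$$\lim_{v\to\infty}\|D\|^2\le\varepsilon\sigma\mathrm e^{-\ell}<\varepsilon\sqrt\omega/32.$$
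So (4.1) holds for large $v$, with $\lambda/s\ge\mathrm e^\ell/24$. $\square$

**Proof of Theorem 3.3.** Theorem 3.1 gives $R^*\le CR$, and (2.1) and (2.2) then give all the upper bounds.

For the lower bounds, take a rule that recovers $\mathcal A$ with probability at least $3/4$ on $\mathcal P$. Replace its output by the empty set whenever that output is not a singleton. The new rule selects $j$ with probability at least $3/4>p^{-1/8}$ under each $P_j$. By Theorem 3.2, $R^*\ge cR_0$ for every applicable $R_0$. This gives all the lower bounds; in part (C) we use that $\sigma\le\mathrm e^{-d}$ implies $\sigma^{-c}\ge\mathrm e^{cd}$. $\square$
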